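# Hidden Convexity in Phase Retrieval: Classification, Ambiguity, and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares phase retrieval from 1D Fourier measurements is known to be a convex problem in disguise. This paper determines every measurement matrix with this property. We show that semidefinite relaxation is tight for all data if and only if the system consists, after a change of variables, of 1D Fourier transforms glued along a tree. The same systems are characterized by two forbidden subsystems, and by the absence of traps in all weighted least-squares costs. It follows that hidden convexity always forces at least $2^{N-1}$ solutions for a generic signal of length $N$. We give a polynomial-time test for convexity. We also prove that for over-sampled 1D Fourier measurements of a complex signal, with arbitrary positive data, the Gerchberg–Saxton algorithm converges to a global optimum from almost every starting point.

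**Keywords:** phase retrieval, hidden convexity, semidefinite relaxation, spectral factorization, forbidden minors, Gerchberg–Saxton algorithm.

## 1 Introduction

In phase retrieval, a signal must be estimated from the intensities of linear measurements whose phases have been lost. The problem is central to crystallography and optical imaging, where the experimenter often has some control over the measurements through masks, windows or reference beams [1]. Two properties are desirable in such a design: the data should determine the signal, and the best fit to noisy data should be computable.

Huang, Eldar and Sidiropoulos [2] showed that 1D Fourier measurements have the second property in a strong form. The noiseless data form a convex set, so semidefinite relaxation attains the optimal least-squares cost whatever the noise. The first property fails, since a generic signal of length $N$ is one of $2^{N-1}$ with the same Fourier magnitude [3]. They asked whether hidden convexity extends to other Fourier-based problems. This paper answers that question for all measurement matrices, Fourier-based or not.

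Earlier results treat particular families. Relaxation is tight for Toeplitz quadratics [4] and for very few Hermitian forms [5]. For Gaussian measurements, PhaseLift recovers the signal from noiseless data [6], but this does not make it tight on noisy data. Converses are known in two real settings. Belk and Connelly [7] proved that all realizations of a graph can be flattened into the plane exactly when the graph has no $K_4$ minor. Blekherman, Sinn, Smith and Velasco [8] proved that, among irreducible totally real curves, only rational normal curves allow every sum of squares of linear forms to be shortened to two squares. To our knowledge, no characterization was known for arbitrary intensity measurements.

We prove that the 1D Fourier transform is the only source of hidden convexity. Every convex system is assembled from 1D Fourier systems that share single samples in a tree pattern. Every other system contains one of two small obstructions, and then relaxation fails at arbitrarily low noise. In particular, for $N\ge2$ no choice of masks, windows or references gives both convexity and generic uniqueness. The use of minors follows [7], and one step is a form of a matroid theorem of Walton [9].

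We then turn to the Gerchberg–Saxton (GS) algorithm [10]. Its iterates are known to converge to a stationary point [11], and recovery guarantees exist for random measurements [12]. Legat, Yuan and Parrilo [13] showed that the quartic cost of the 1D problem has no spurious second-order critical points. Building on their algebraic idea, we prove that GS, which descends a different and non-smooth cost, solves the over-sampled 1D problem from almost every start.

Section 2 sets up the problem, and Section 3 states the classification. Sections 4 and 5 prove its two main implications. Section 6 treats uniqueness and Section 7 algorithms. Examples and conclusions follow in Sections 8 and 9.

Signals are complex, $j=\sqrt{-1}$, and $(\cdot)^*$ and $(\cdot)^H$ denote the conjugate and the conjugate transpose. Moduli, products and quotients of vectors are taken entrywise.

## 2 The Phase Retrieval Problem

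Let $A\in\mathbb C^{M\times N}$ have rank $N$ and rows $a_1,\dots,a_M$. The *intensity* of a row $a$ is the Hermitian form $|ax|^2$, which we identify with the matrix $a^Ha$. Linear independence of intensities is over $\mathbb R$. Put
$$r(x)=|Ax|^2,\qquad \mathcal R=r(\mathbb C^N).$$
The map $r$ is proper, so $\mathcal R$ is a closed cone. The same holds for any subset of the rows, after factoring out their common kernel. We call $A$ *convex* if $\mathcal R$ is convex. This property is unaffected by an invertible linear change of the signal, and by scaling rows by nonzero constants.

Given data $b\ge0$ and weights $w_m>0$, the estimation problem is
$$\underset{x\in\mathbb C^N}{\text{minimize}}\quad f(x)=\sum_{m}w_m\big(\psi(b_m)-\psi(r_m(x))\big)^2. \tag{1}$$
The choice $\psi(t)=t$ gives the *intensity cost*, and $\psi(t)=\sqrt t$ gives the *amplitude cost*. In both cases $f(x)=h(r(x))$, where $h$ is convex on the non-negative orthant and vanishes only at $b$.

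Semidefinite relaxation minimizes $h$ over
$$\operatorname{conv}\mathcal R=\{\operatorname{diag}(AXA^H):X\succeq0\}. \tag{2}$$
For the intensity cost this is PhaseLift without the trace term. For the amplitude cost it is PhaseCut [14]: that relaxation replaces the unknown phases by unit vectors and $x$ by a matrix $Z$, and optimizing out the unit vectors leaves $h(\operatorname{diag}(AZZ^HA^H))$. The relaxation is *tight* if its value equals that of (1).

A *trap* is a connected component of a sublevel set $\{f<c\}$ that contains no global minimizer. No continuous descent path leaves a trap. Traps are called spurious valleys in [15].

## 3 Convex measurement systems

### 3.1 Fourier trees

Write $X(e^{j\omega})=\sum_{k=0}^{N-1}x_ke^{-j\omega k}$ for the Fourier transform of $x$. Take a finite tree, and place a signal $x_v\in\mathbb C^{N_v}$, $N_v\ge1$, at each vertex $v$. For each edge $\{u,v\}$, choose two frequencies and impose
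$$X_u(e^{j\omega_{uv}})=X_v(e^{j\omega_{vu}}). \tag{3}$$
The solutions form a space $E$ of dimension $1+\sum_v(N_v-1)$. Any signal at one vertex extends to an element of $E$, by working outward along the tree. A *sample* is a functional $x\mapsto X_v(e^{j\omega})$ on $E$.

We call $A$ a *Fourier tree* if, under some linear isomorphism of $\mathbb C^N$ with such a space $E$, every row of $A$ is a scalar multiple of a sample. The shared samples in (3) need not be measured. A tree with one vertex is a 1D Fourier system with arbitrary frequencies.

### 3.2 Two obstructions

Choose disjoint sets $I_0,I_1$ of rows. Restrict the rows in $I_1$ to the signals annihilated by $I_0$, and factor out their common kernel. The resulting system is a *minor* of $A$, and we say that $I_0$ has been *contracted*. Equivalently, the minor consists of the images of $I_1$ modulo the span of $I_0$. Its *dimension* is the dimension of their span. Minors are considered up to changes of variables and scaling of rows, and a minor of a minor is again a minor.

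Minors inherit convexity. Indeed, the noiseless data of a minor are obtained by intersecting $\mathcal R$ with $\{r_m=0,\ m\in I_0\}$ and projecting onto the coordinates in $I_1$.

The two obstructions are:

- **Type I:** four rows in dimension two with linearly independent intensities.
- **Type II:** six real rows in dimension three with linearly independent intensities.

In type I, $r(x)$ is an invertible linear image of $xx^H$, which ranges over the singular positive semidefinite Hermitian $2\times2$ matrices. In type II, it is an invertible linear image of $\Re(xx^H)$, which ranges over the singular positive semidefinite real $3\times3$ matrices. In both cases the noiseless data form the *boundary* of a linear copy of a semidefinite cone. Neither system is convex.

### 3.3 The classification

**Theorem 1.** *Let $A\in\mathbb C^{M\times N}$ have rank $N$, and fix either of the two costs. The following are equivalent.*

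*(a) $A$ is convex.*

*(b) The relaxation is tight for all weights and all $b\ge0$.*

*(c) For some $\epsilon>0$, the relaxation with unit weights is tight for all $b\geq 0$ with $\operatorname{dist}(b,\mathcal R)\le\epsilon\|b\|$.*

*(d) For all weights and all $b\ge0$, the cost (1) has no trap.*

*(e) $A$ has no minor of type I or II.*

*(f) $A$ is a Fourier tree.*

*If these conditions fail, then for suitable weights a trap occurs with noiseless data.*

*Proof.* Clearly (a)⇒(b)⇒(c). Assume (c). A point $b\in\operatorname{conv}\mathcal R$ has relaxed cost zero, so it belongs to $\mathcal R$ whenever $\operatorname{dist}(b,\mathcal R)\le\epsilon\|b\|$. Thus $\mathcal R\setminus\{0\}$ is both open and closed in the connected set $(\operatorname{conv}\mathcal R)\setminus\{0\}$. This gives (a). Section 3.2 shows that (a)⇒(e).

To prove (d)⇒(e), suppose that $(I_0,I_1)$ defines an obstruction. Its data set is the boundary of a closed convex cone $\mathcal K$ in the non-negative orthant. Fix $k\in I_1$, and draw a line in the $k$th coordinate direction through an interior point of $\mathcal K$.

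This line meets $\mathcal K$ in a bounded segment. Otherwise $\mathcal K$ would contain the $k$th unit vector, so the other rows of the minor would have a common nonzero kernel. They would then have at most one independent intensity in type I, or three in type II, instead of three or five.

Let $x',x''$ be signals annihilated by $I_0$ that realize the endpoints of the segment, and set $b=r(x')$. Give weight $1$ to the rows in $I=I_0\cup I_1\setminus\{k\}$, weight $\epsilon$ to row $k$, and weight $\epsilon^2$ to all other rows. Then $f(x')=0$ and $f(x'')=O(\epsilon)$.

The midpoint of the segment is interior to $\mathcal K$, so no signal annihilated by $I_0$ realizes it. The data set of the rows $I_0\cup I_1$ is closed. Hence there is $c>0$, independent of $\epsilon$, such that
$$r_k(x)=\tfrac12\big(r_k(x')+r_k(x'')\big)\quad\Longrightarrow\quad\sum_{m\in I}\big(\psi(b_m)-\psi(r_m(x))\big)^2\ge c .$$
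Every path from $x''$ to a global minimizer passes through such an $x$. For small $\epsilon$, the component of $\{f<c\}$ containing $x''$ is therefore a trap. This also proves the last assertion.

It remains to show that (f) implies (a) and (d), and that (e) implies (f). These are Propositions 1 and 2 below. ∎

## 4 Spectral factorization on a tree

### 4.1 A single vertex

Put $n=N-1$ and $(s,t)=(\cos\frac\omega2,\sin\frac\omega2)$. Then
$$e^{jn\omega/2}X(e^{j\omega})=\sum_{k=0}^n x_k(s+jt)^{n-k}(s-jt)^k=:Y(s,t). \tag{4}$$
This identifies signals with complex binary forms of degree $n$. Up to scalars, Fourier samples become evaluations at points of the real projective line.

We use two classical facts [2, 3]. First, every non-negative real binary form of degree $2n$ equals $|Y|^2$ for some $Y$ of degree $n$ (Fejér–Riesz). Second, two nonzero forms of degree $n$ have the same modulus at all real points exactly when one is obtained from the other by conjugating some linear factors and multiplying by a unimodular constant.

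**Lemma 1.** *Let $R_k$ be non-negative forms of degree $2n$ with $R_k\to|Y|^2$. Along a subsequence, there are forms $Y_k\to Y$ with $|Y_k|^2=R_k$.*

*Proof.* Take any factors $\tilde Y_k$ with $|\tilde Y_k|^2=R_k$. If $Y=0$, they tend to $Y$. Otherwise write each as a constant times $n$ linear forms of unit norm, and pass to a subsequence along which the constant and all the linear forms converge. The limit has the same modulus as $Y$. It therefore becomes $Y$ after conjugating some factors and changing the phase. Apply the same operations to each $\tilde Y_k$. ∎

### 4.2 Gluing the factors

**Proposition 1.** *A Fourier tree is convex, and its costs have no traps.*

*Proof.* Let $x,x'\in E$ and $0\le\lambda\le1$. At each vertex, choose a spectral factor of
$$(1-\lambda)|X_v|^2+\lambda|X'_v|^2 .$$
For these factors, the two sides of each equation (3) have equal modulus. Working outward from a root, multiply the factors by phases so that all the equations hold. This gives $x^\lambda\in E$ with
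$$r(x^\lambda)=(1-\lambda)r(x)+\lambda r(x'), \tag{5}$$
and proves convexity.

By Lemma 1, along a sequence $\lambda\downarrow0$ we may choose the factors to converge to $x_v$ at every vertex. Passing to a further subsequence, the aligning phases also converge. Thus $x^\lambda\to x^\circ=(e^{j\theta_v}x_v)_v\in E$ for some $\theta_v\in[0,2\pi)$. Across any edge where the shared sample of $x$ is nonzero, (3) forces $\theta_u=\theta_v$. The path $(e^{j\tau\theta_v}x_v)_v$, $0\le\tau\le1$, therefore lies in $E$. It joins $x$ to $x^\circ$, and $r$ is constant along it.

Now let $\Omega$ be a component of $\{f<c\}$. It is open and bounded, and $f=c$ on its boundary, so $f$ attains its minimum over $\Omega$ at some $x\in\Omega$. Suppose that $f(x')<f(x)$ for some $x'$. By (5) and the convexity of $h$, we have $f(x^\lambda)<f(x)$ for every $\lambda>0$. But $x^\circ\in\Omega$, so some $x^\lambda$ lies in $\Omega$, a contradiction. Hence $x$ is a global minimizer. ∎

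## 5 There are no other convex systems

**Proposition 2.** *A system with no minor of type I or II is a Fourier tree.*

Zero rows and repeated multiples of a row affect neither property. We may therefore assume that the rows are nonzero and pairwise non-parallel. We first treat rows in general position, then show that any other system must break into smaller ones.

### 5.1 Rows in general position

The next lemma is close to the classical tests for points to lie on a rational normal curve; see [16].

**Lemma 2.** *If $N\ge2$, every $N$ rows are independent, and there is no minor of type I or II, then $A$ is a Fourier tree with one vertex.*

*Proof.* This is clear if $M=N$. Otherwise, change variables and scale so that the first $N$ rows are the unit vectors $e_1,\dots,e_N$ and the next is $\mathbf 1=(1,\dots,1)$. By general position, any further row $v$ has nonzero, pairwise distinct entries.

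Contract all unit rows except $e_i,e_k$. The rows $(1,0)$, $(0,1)$, $(1,1)$, $(v_i,v_k)$ form a type I minor unless $v_i/v_k$ is real. So each further row can be scaled to be real.

Next take two further rows $v,v'$, and contract all unit rows except $e_i,e_k,e_l$. The off-diagonal entries of the intensity of $v$ are
$$(v_kv_l,\ v_iv_l,\ v_iv_k)=v_iv_kv_l\,(1/v_i,\ 1/v_k,\ 1/v_l).$$
Hence $e_i,e_k,e_l,\mathbf 1,v,v'$ form a type II minor unless the vectors $\mathbf 1,1/v,1/v'$ are dependent on the coordinates $i,k,l$. This holds for every triple of coordinates, so these three vectors have rank at most two. (For $N=2$ the rank bound is automatic.)

Fix one further row $v$ and put $\tau=1/v$. If there is none, let $\tau$ be any real vector with distinct entries. Every further row then has entries $1/(s+t\tau_i)$ for some real $s,t$. Define
$$Y_x(s,t)=\sum_{i=1}^N x_i\prod_{k\ne i}(s+t\tau_k).$$
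At $(\tau_i,-1)$ this is a nonzero multiple of $x_i$. So $x\mapsto Y_x$ is an isomorphism onto the forms of degree $N-1$, and each unit row is a multiple of an evaluation. The row $\mathbf 1$ is evaluation at $(1,0)$, and the row with entries $1/(s+t\tau_i)$ is a multiple of evaluation at $(s,t)$. All these points are real, so (4) finishes the proof. ∎

### 5.2 Dependent rows

A *split* is a partition of the rows into two sets whose spans are both proper subspaces and intersect in dimension at most one.

**Lemma 3.** *Suppose that there is no split and that some $N$ rows are dependent. Then some minor of dimension three consists of three pairwise non-parallel rows $p_1,p_2,p_3$ in a two-dimensional subspace $H$, and three independent rows $q_1,q_2,q_3$ outside $H$.*

This is a form of Walton's theorem on non-uniform 3-connected matroids [9]. A direct proof is given in Appendix A.

**Lemma 4.** *A six-row system as in Lemma 3 has a minor of type I or II.*

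*Proof.* Suppose that it has no type I minor. After changing variables and scaling, $q_i=e_i$ and $H=\{v:v_1+v_2+v_3=0\}$. The intensities of the $p_i$ are independent, because these rows are equivalent to $(1,0),(0,1),(1,1)$. Let $\mathcal P$ be the span of these intensities.

Contracting $e_k$ amounts to projecting onto $H$ along $e_k$. This fixes $p_1,p_2,p_3$ and sends $e_i$ to $e_i-e_k$. Since there is no type I minor, the intensity of $e_i-e_k$ lies in $\mathcal P$. The three intensities obtained in this way are real and independent, so they span $\mathcal P$. Each $p_i^Hp_i$ is therefore real, and each $p_i$ can be scaled to be real.

Finally, suppose that $\sum_i\alpha_ie_i^Te_i+\sum_i\beta_ip_i^Tp_i=0$. Applying this matrix to the all-ones column gives $\alpha=0$, and then $\beta=0$. The six rows are thus of type II. ∎

### 5.3 Assembling the tree

*Proof of Proposition 2.* We use induction on $N$; the case $N=1$ is trivial. If there is no split, Lemmas 3 and 4 show that every $N$ rows are independent, and Lemma 2 applies. Otherwise let $(S,S')$ be a split.

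Suppose first that the two spans intersect in a line $\mathbb Cp$. We claim that $S\cup\{p\}$ is a minor of $A$. Take a minimal set $T\subseteq S'$ whose span contains $p$, choose $a\in T$, and contract $T\setminus\{a\}$. By minimality, the contracted span does not contain $p$, so it meets the span of $S$ only in zero. The rows of $S$ are thus unchanged up to isomorphism, while $a$ becomes a nonzero multiple of $p$. This proves the claim, and likewise $S'\cup\{p\}$ is a minor.

Both minors have dimension less than $N$, so both are Fourier trees. A signal for $A$ is exactly a pair of signals for these minors on which $p$ takes the same value. In each tree, $p$ is a nonzero multiple of a sample. After rescaling all signals in the second tree, the matching condition has the form (3). Joining the trees by this edge represents $A$.

If the spans intersect only in zero, $A$ is the direct sum of two Fourier trees. Join them through a new vertex with a signal of length two, using a different frequency for each of the two new edges. The two new equations determine that signal and impose no other condition. ∎

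This completes the proof of Theorem 1.

## 6 The price of convexity

The classification shows that the ambiguity of the 1D Fourier problem is the least that any convex system can have.

**Theorem 2.** *Let $A$ be convex, and let $\mu$ be the dimension of the span of its intensities. Then $\mu\le2N-1$. For almost every $x$, the equation $r(x')=r(x)$ has, up to global phase,*

- *exactly $2^{N-1}$ solutions if $\mu=2N-1$;*
- *a continuum of solutions if $\mu<2N-1$.*

*Proof.* Represent $A$ as a Fourier tree. The intensities of all samples at vertex $v$ span a space of dimension $2N_v-1$, and adjacent vertices share a nonzero intensity. All sample intensities together therefore span a space of dimension at most
$$1+\sum_v(2N_v-2)=2N-1 .$$

If $\mu=2N-1$, the data determine every function $|X_v|^2$. For almost every $x$, all shared samples are nonzero, and at each vertex the linear factors of the form (4) and their conjugates are pairwise non-proportional. Vertex $v$ then has exactly $2^{N_v-1}$ spectral factors up to phase. Each choice of factors is aligned by (3) in exactly one way, up to global phase. The total is $\prod_v2^{N_v-1}=2^{N-1}$.

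If $\mu<2N-1$, then near almost every point the polynomial map $r$ has constant rank at most $2N-2$. Its fibers there have real dimension at least two, whereas a phase orbit has dimension one. ∎

A known reference signal does not avoid this conclusion.

**Corollary 1.** *Let $c\in\mathbb C^M$ be known. If $\{|Ax+c|^2:x\in\mathbb C^N\}$ is convex, then almost every $x$ is one of at least $2^N$ signals with the same measurements.*

*Proof.* Consider the system $(x,t)\mapsto(|Ax+tc|^2,|t|^2)$ on $\mathbb C^{N+1}$. Its data set is the closure of the cone over the given convex set, so it is convex. Apply Theorem 2. The number of solutions is invariant under nonzero complex scaling of $(x,t)$, so the bound holds for almost every point $(x,1)$. Each solution has exactly one representative with $t=1$. ∎

This is consistent with the impulse method of [2]. There, a prior bound on the signal selects the minimum-phase solution from among the many that fit the data. Theorem 2 shows that every convex design needs some such prior information.

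## 7 Algorithms

### 7.1 Recognizing and solving convex systems

**Proposition 3.** *Convexity of $A$ can be decided, and a Fourier tree found when one exists, with a number of exact arithmetic operations polynomial in $M$.*

*Proof.* Remove zero and parallel rows, and search for a split. A split with a single row on one side is found by rank tests. If both sides have at least two rows, both have rank at least two. The partition is then a split exactly when
$$\operatorname{rank}S+\operatorname{rank}S'\le N+1 .$$
The left side is a submodular function of $S$. Force two rows into each side in all $O(M^4)$ ways, and minimize over the remaining rows. Submodular minimization takes polynomially many operations and function evaluations [17].

If a split is found, recurse on the two minors from Section 5.3. The system is convex exactly when both minors are. Each has at most $M$ rows, and their dimensions satisfy $N_1^2+N_2^2\le N^2$, so there are at most $N^2$ final pieces.

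A piece of dimension one is convex. By Lemmas 2–4, any other piece without a split is convex exactly when the normalization in the proof of Lemma 2 succeeds. This is checked directly, and it produces the sampling points on the real projective line. ∎

Once the tree is known, problem (1) is solved in three steps:

1. Minimize $h$ over (2), obtaining a matrix $X\succeq0$.
2. At each vertex, spectrally factor $\omega\mapsto\ell_{v,\omega}X\ell_{v,\omega}^H$, where $\ell_{v,\omega}$ is the sample at frequency $\omega$.
3. Align the phases along the tree.

The resulting signal satisfies $r(x)=\operatorname{diag}(AXA^H)$ and is therefore optimal.

### 7.2 The Gerchberg–Saxton algorithm

With $A^\dagger$ the pseudo-inverse, the GS iteration is
$$x^{(k+1)}=A^\dagger\Big(\sqrt b\;\frac{Ax^{(k)}}{|Ax^{(k)}|}\Big). \tag{6}$$
For the over-sampled discrete Fourier transform, this is the usual alternation between the magnitude constraint and the support constraint.

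Each step minimizes a convex quadratic that majorizes the amplitude cost and agrees with it at $x^{(k)}$. The cost along the step is thus at most $f(x^{(k)})$, so GS cannot leave a trap. By Theorem 1, every non-convex system has, after rescaling its rows, a noiseless instance on which GS fails from an open set of starts. For 1D Fourier measurements the opposite holds, even with noise.

**Theorem 3.** *Let the rows of $A$ be Fourier samples of $x\in\mathbb C^N$ at $M\ge2N-1$ distinct frequencies, and let $b$ be any vector with positive entries. For almost every $x^{(0)}\in\mathbb C^N$, the iteration (6) is well defined and converges to a global minimizer of*
$$\big\|\sqrt b-|Ax|\big\|^2 .$$
*In particular, if $b$ is noiseless, the limit satisfies $|Ax|^2=b$.*

The proof is in Appendix B. Standard results on avoiding saddle points [18] do not apply directly, because the GS map is everywhere singular, and is discontinuous where a sample vanishes. We replace its derivative by an exact secant identity. The theorem gives no convergence rate, and it does not say which optimal signal is reached.

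## 8 Examples

**Two-dimensional Fourier measurements.** Sample an $N_1\times N_2$ image on a product grid of $M_1\times M_2$ frequencies, with $M_i>N_i\ge2$. Contract $N_1-2$ grid lines in the first variable and $N_2-2$ in the second. Each line removes a linear factor, leaving a $2\times2$ image sampled on a grid of size at least $3\times3$. This minor has nine independent intensities, while Theorem 2 allows seven. Hidden convexity therefore fails in 2D as soon as there is one extra frequency in each direction.

**Graphs.** Measure $|x_u-x_v|^2$ along the edges of a connected graph, with one vertex pinned to zero. All minors again come from graphs. A type I minor cannot occur, and the only type II system is $K_4$. Thus (a)⇔(e) recovers the planar realizability theorem of [7].

**General quadratic measurements.** The map $(t,x)\mapsto(|t|^2+\|x\|^2,\ t^*x)$ has the convex range $\{(s,z):2\|z\|\le s\}$, and generically only two solutions up to phase. The exponential ambiguity in Theorem 2 is therefore specific to intensity measurements.

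## 9 Conclusion

We have determined how far the hidden convexity of 1D Fourier phase retrieval extends.

- *Convexity.* Tight relaxation and the absence of traps each hold, for all data and weights, exactly for Fourier trees.
- *Uniqueness.* Every convex system has at least $2^{N-1}$ solutions for a generic signal.
- *Algorithms.* Convexity can be recognized in polynomial time, and GS solves the over-sampled 1D problem from almost every start.

The results concern complex signals. The classification for real signals with complex measurement vectors remains open, as does the convergence rate in Theorem 3.

## Appendix A: Proof of Lemma 3

Call a set of nonzero vectors *connected* if it has no partition into two non-empty parts whose spans meet only in zero. A minimal dependent set is connected, and so is the union of two connected sets with a common element.

**Finding three rows outside a connected set.** Some $N$ rows are dependent and no two are parallel. Hence some connected set of rows spans a subspace of dimension between $2$ and $N-1$. Choose such a set $F$ whose span $H$ has the largest possible dimension. Add to $F$ all rows in $H$; it remains connected. Choose rows $B$ that form a basis of a complement of $H$, and write each row $a\notin F$ as
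$$a=u_a+\sum_{q\in B}c_{aq}\,q,\qquad u_a\in H .$$
The vectors $u_a$ span the intersection of $H$ with the span of the rows outside $F$. There is no split, so this intersection has dimension at least two. Choose $a,a'$ with $u_a,u_{a'}$ independent, and let $U$ be the span of these two vectors.

Every coefficient $c_{aq}$ is nonzero. To see this, expand $a$ in a basis consisting of $B$ and elements of $F$. The row $a$ and the basis vectors that occur form a minimal dependent set, which meets $F$ because $u_a\ne0$. Its union with $F$ is connected and spans more than $H$. By maximality it spans the whole space, so all of $B$ occurs. The same argument applies to $a'$.

Contract all but one row $q_1\in B$, and let $q_2,q_3$ be the images of $a,a'$. Now $H$ is a hyperplane. The rows $q_1,q_2,q_3$ are independent and lie outside $H$, and their span meets $H$ in $U$.

**Reducing $H$ to dimension two.** Contracting a row of $F\setminus U$ preserves all these properties. We show that if $\dim H\ge3$, the row can be chosen so that the other rows of $F$ remain connected.

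Call $p\in F$ a *cut row* if
$$H=H_1+H_2,\qquad H_1\cap H_2=\mathbb Cp,\qquad F\subseteq H_1\cup H_2,\qquad \dim H_i\ge2 .$$
If $p$ is not a cut row, the image of $F\setminus\{p\}$ modulo $p$ is connected. Suppose, then, that every row in the non-empty set $F\setminus U$ is a cut row. Choose $p\in F\setminus U$ and a decomposition with $\dim H_1$ minimal.

Each set $F_i=F\cap H_i$ spans $H_i$. It is also connected, since in a separation of $F_i$, the part not containing $p$ would separate from the rest of $F$. In particular, $p$ lies in the span of $F_1\setminus\{p\}$. As $p\notin U$, some $g\in F_1\setminus\{p\}$ also lies outside $U$. Let $H=H_3+H_4$ be a decomposition at the cut row $g$.

Since $g\notin H_2$, the set $F_2$ remains connected modulo $g$. It therefore lies on one side, say $F_2\subseteq H_4$. Then $H_3$ contains no element of $F_2$. Since $H_3$ is spanned by rows of $F$, it follows that $H_3\subseteq H_1$ and $p\notin H_3$. This contradicts the minimality of $\dim H_1$.

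We can thus keep contracting, and discarding parallel rows of $F$, until $\dim H=2$. A connected set spanning a two-dimensional space contains three pairwise non-parallel vectors. These are $p_1,p_2,p_3$. ∎

## Appendix B: Proof of Theorem 3

Let $V$ be the range of $A$, with the real inner product $\langle y,z\rangle=\Re(y^Hz)$. Let $P$ be the orthogonal projection onto $V$, and put $\rho=\sqrt b$. In the variable $y=Ax$, the iteration is
$$T(y)=P(\rho\,y/|y|),\qquad y\in V^\circ=\{y\in V:y_m\ne0\text{ for all }m\}.$$
Unimodular row factors do not affect (6). By (4), we may therefore identify $y\in V$ with a binary form $Y$ of degree $n=N-1$, evaluated at $M$ distinct real projective points.

Let $y,y'\in V^\circ$ have phase vectors $u,u'$ with $u_m+u_m'\ne0$ for all $m$. Put $\nu_m=(u_m+u_m')/|u_m+u_m'|$ and $d_m=P(j\nu_me_m)$, where $e_m$ is now the $m$th unit column. Writing $u_m=\nu_me^{j\theta_m}$ and $u_m'=\nu_me^{-j\theta_m}$ gives
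$$u_m-u_m'=2j\nu_m\sin\theta_m,\qquad \langle d_m,y-y'\rangle=(|y_m|+|y_m'|)\sin\theta_m .$$
Hence
$$T(y)-T(y')=J(y,y')(y-y'),\qquad J(y,y')z=\sum_m\frac{2\rho_m}{|y_m|+|y_m'|}\langle d_m,z\rangle d_m. \tag{7}$$
The operator $J(y,y')$ is symmetric and positive semidefinite, and $J(y,y)$ is the derivative of $T$ at $y$.

### B.1 Null sets

By a *null cone* we mean a subset of $V$ of measure zero that is invariant under positive scaling. We show that the preimage of a null cone under $T$ is a null cone.

A vector $z$ lies in the kernel of $J(y,y)$ exactly when $\Im(Y^*Z)$ vanishes at all $M\ge2n+1$ points, and hence identically. For almost every $y$, the forms $\Re Y$ and $\Im Y$ are coprime, and the kernel is then $\mathbb Ry$. At such a point, the derivative of $\Phi(y)=\|y\|T(y)$ is
$$z\mapsto\frac{\langle y,z\rangle}{\|y\|}T(y)+\|y\|J(y,y)z .$$
Suppose that this vanishes. Taking the inner product with $y$ and using $\langle y,T(y)\rangle=\sum_m\rho_m|y_m|>0$ gives $\langle y,z\rangle=0$. Then $J(y,y)z=0$, so $z=0$.

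Thus $\Phi$ is a local diffeomorphism almost everywhere, and it pulls null sets back to null sets. A cone has the same preimage under $T$ and $\Phi$, which proves the claim. Applying it repeatedly to $V\setminus V^\circ$ shows that almost every orbit is well defined.

### B.2 Convergence of the iterates and their phases

Let $y^k$ be a well-defined orbit with phases $u^k$, and put $\delta_k=\|y^{k+1}-y^k\|$. We use the standard Łojasiewicz argument; see [11, 19].

The function $F(u)=\|P(\rho u)\|^2$ is real analytic on the torus $\{|u_m|=1\}$, and $F(u^k)=\|y^{k+1}\|^2$. For $k\ge1$,
$$\langle y^k,y^{k+1}\rangle=\sum_m\rho_m|y^k_m|\ge\langle y^k,\rho u^{k-1}\rangle=\|y^k\|^2 ,$$
so $F(u^k)-F(u^{k-1})\ge\delta_k^2$. The gradient of $F$ at $u^k$ has entries $2\rho_m\Im\big((u^k_m)^*(y_m^{k+1}-y_m^k)\big)$, and thus has norm $O(\delta_k)$.

Put $\Delta_k=\lim_iF(u^i)-F(u^k)$. If some $\Delta_k=0$, the orbit is eventually constant. Otherwise, the Łojasiewicz gradient inequality on the compact torus gives $\Delta_k^\theta\le C\|\nabla F(u^k)\|$ for some $\theta\in(0,1)$ and all large $k$. By concavity, there is $c>0$ such that
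$$\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\ge c\,\delta_{k+1}^2/\delta_k\ge c\,(2\delta_{k+1}-\delta_k).$$
Summing gives $\sum_k\delta_k<\infty$, so $y^k\to\bar y$. The limit is nonzero, since $\|y^k\|\ge\|y^1\|>0$ for $k\ge1$.

Let $\mathcal Z=\{m:\bar y_m=0\}$. A nonzero form of degree $n$ has at most $n$ projective zeros, and any $N$ rows of $A$ are independent. The vectors $Pe_m$, $m\in\mathcal Z$, are therefore independent over $\mathbb C$. The phases with $m\notin\mathcal Z$ converge, so the identity $y^{k+1}=\sum_m\rho_mu^k_mPe_m$ shows that the remaining phases converge too. Write $u^k\to\bar u$.

### B.3 Smooth fixed points without expansion are optimal

Suppose that $\mathcal Z=\emptyset$ and $\bar J=J(\bar y,\bar y)\preceq I$. We show that $\bar y$ is a global minimizer, adapting the common-divisor argument of [13].

Let $Y$ be the form of $\bar y$, and let $\mathcal F_k$ denote the real binary forms of degree $k$. Define a linear functional on $\mathcal F_{2n}$ by
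$$\Gamma(R)=\sum_m\big(1-\rho_m/|\bar y_m|\big)R_m ,$$
where $R_m$ is the value of $R$ at the $m$th point. The equation $T(\bar y)=\bar y$ says that
$$\Gamma(\Re(Y^*Z))=0\quad\text{for all }Z. \tag{8}$$
Expanding (7) gives
$$\langle z,(I-\bar J)z'\rangle=\Gamma(\Re(Z^*Z'))+\sum_m\frac{\rho_m}{|\bar y_m|^3}\,\Re(Y^*Z)_m\,\Re(Y^*Z')_m. \tag{9}$$
The coefficients of $\Gamma$ form the gradient of the convex function $h$ at $|\bar y|^2$, and $\Gamma(|Y|^2)=0$ by (8). Therefore
$$h(|z|^2)-h(|\bar y|^2)\ge\Gamma(|Z|^2)\quad\text{for all }z\in V.$$
It suffices to prove that $\Gamma(K^2)\ge0$ for every $K\in\mathcal F_n$.

Write $Y=D(p+jq)$, where $D\in\mathcal F_d$ and $p,q\in\mathcal F_{n-d}$ are coprime. Then
$$p\mathcal F_n+q\mathcal F_n=\mathcal F_{2n-d}. \tag{10}$$
This follows by counting dimensions, since the kernel of $(K,K')\mapsto pK+qK'$ is $(q,-p)\mathcal F_d$. By (8) and (10), $\Gamma$ vanishes on all multiples of $D$. Let $G$ be a nonzero real form of least degree such that $\Gamma$ vanishes on all its multiples in $\mathcal F_{2n}$. Then $\deg G\le d$.

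Put $\sigma=p^2+q^2$. For $H\in\mathcal F_d$, the form $Z=jH(p+jq)$ satisfies $\Re(Y^*Z)=0$. By (9),
$$\Gamma(H^2\sigma)\ge0. \tag{11}$$
If equality holds, then $(I-\bar J)z=0$, because $I-\bar J\succeq0$. In that case (9) and (10) show that $\Gamma$ vanishes on all multiples of $H$.

It follows that $G$ and $\sigma$ are coprime. Indeed, if they had a non-constant real common factor $Q$, every multiple $H\in\mathcal F_d$ of $G/Q$ would give equality in (11). Then $\Gamma$ would vanish on all multiples of $G/Q$, contradicting minimality.

If $G$ is constant, $\Gamma=0$ and we are done. Otherwise choose a real affine coordinate $t$ in which $G$ has no root at infinity, and regard $\Gamma$ as a functional on $\mathbb R[t]/(G)$. The polynomial $\sigma$ is positive at the real roots of $G$ and nonzero at its complex roots. Taking local square roots, conjugate at conjugate roots, and interpolating shows that $\sigma\equiv\xi^2\pmod G$ for a real unit $\xi$. Given $K$, choose $H\equiv K\xi^{-1}\pmod G$ of degree less than $\deg G\le d$. Then $\Gamma(K^2)=\Gamma(H^2\sigma)\ge0$ by (11).

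### B.4 All other limits attract a null set

Call a limit pair $(\bar y,\bar u)$ *bad* if $\mathcal Z\ne\emptyset$, or if $\mathcal Z=\emptyset$ and $\bar J$ has an eigenvalue greater than one. For such a pair, put
$$U_\eta=\{y\in V^\circ:\|y-\bar y\|<\eta,\ \|y/|y|-\bar u\|<\eta\}.$$
We claim that there is a nonzero real subspace $L\subseteq V$, with orthogonal projection $\Pi$, that has the following property. For small $\eta$, there is $\kappa>1$ such that every $J=J(y,y')$ with $y,y'\in U_\eta$ maps the cone
$$\mathcal C=\{z:\|\Pi z\|\ge\|z-\Pi z\|\}$$
into itself and satisfies $\|\Pi Jz\|\ge\kappa\|\Pi z\|$ on $\mathcal C$.

If $\mathcal Z=\emptyset$, let $L$ be the sum of the eigenspaces of $\bar J$ with eigenvalue greater than one. The other eigenvalues lie in $[0,1]$, and $J\to\bar J$ uniformly as $\eta\to0$. The claim follows.

If $\mathcal Z\ne\emptyset$, let $L$ be the real span of the independent vectors $P(j\bar u_me_m)$, $m\in\mathcal Z$. These are the limits of the corresponding $d_m$ as $\eta\to0$. Write $J=J_0+J_1$, where $J_1$ collects the terms of (7) with $m\in\mathcal Z$. Then $J_0$ stays bounded, while the coefficients in $J_1$ are at least $\rho_m/\eta$. For $z\in\mathcal C$ and small $\eta$,
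$$\|J_1z\|\,\|z\|\ge\langle J_1z,z\rangle\ge\frac{c}{\eta}\|z\|^2,$$
with $c>0$ independent of $\eta$. Moreover, the range of $J_1$ tends to $L$. Uniformly over nonzero $z\in\mathcal C$, the ratio $\|Jz\|/\|z\|$ therefore tends to infinity, and the angle between $Jz$ and $L$ tends to zero. This proves the claim.

Fix such an $\eta$. Let $\Sigma$ be the Borel set of points whose entire forward orbit, including the starting point, stays in $U_\eta$. If two distinct points of $\Sigma$ differed by an element of $L$, then (7) and the claim would make the distance between their orbits unbounded. So $\Sigma$ meets each translate of $L$ at most once, and it is null by Fubini's theorem.

Since $T$ is invariant under positive scaling and $U_\eta$ is open, any ray from the origin that meets $\Sigma$ meets it in a set of positive length. Integration in polar coordinates shows that the cone generated by $\Sigma$ is also null.

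Finally, the bad pairs lie in a separable metric space, so countably many of their chosen neighborhoods cover them all. An orbit with a bad limit has an iterate in one of the corresponding sets $\Sigma$. By B.1, the starting points of these orbits form a null set. Every other well-defined orbit converges by B.2, and its limit is a global minimizer by B.3. ∎
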